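# The Joint Time and Traffic Complexity of High-Accuracy Smooth Convex Federated Learning With Sampled Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Probabilistic Synchronous Parallel applies a synchronisation barrier to a sample of the workers, and leaves the size of that sample open. We study the underlying question for $P$ workers with arbitrarily different convex $L$-smooth losses, on a ball of radius $R$ in unrestricted dimension. Response delays may vary across workers and over time, provided that each worker answers in order and that the delays do not depend on the server's requests. The delays determine a number $K$ of rounds available before a deadline. Suppose that they are known, and that the server may send $N$ gradient requests with noise variance $\sigma^2$. For $K\ge C\sqrt P\log P$ and $N\ge CP\log P$, we prove that the minimax expected error is
$$\Theta\Big(\frac{LR^2}{K^2}+\frac{PLR^2}{N^2}+\frac{\sigma R}{\sqrt N}\Big).$$
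In this regime, time and traffic can therefore be optimised simultaneously. With exact gradients, $\Theta(\sqrt P)$ requests per round are necessary and sufficient to match a server with unlimited traffic. For unknown delays, we give a sampled barrier that meets the deadline with any fixed probability below one, losing factors $O(\sqrt{\log P})$ in $K$ and $O(\log^{3/2}P)$ in $N$.

**Index Terms**—Federated learning, barrier control, client sampling, stragglers, minimax complexity

## 1 INTRODUCTION

Edge devices hold data that often cannot be moved to a data centre, so federated learning sends the model to them. Two resources limit such a system. One is time, because some devices answer late. The other is traffic, because each request ships a model and costs a gradient computation.

The barrier decides when training may advance. Bulk Synchronous Parallel (BSP) waits for every worker, Stale Synchronous Parallel (SSP) bounds the largest lag, and Asynchronous Parallel (ASP) does not wait. Zhao et al. [1] added a second dimension with Probabilistic Synchronous Parallel (PSP), which tests the barrier on a random sample. They ask how many workers must be heard before an iteration proceeds, and they leave the choice of sample size as an open problem.

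With non-IID data, the two resources appear to conflict. A server that contacts everyone can replace a straggler's missing gradient by a recent one. A server that samples has no recent gradient from most workers. If it waits for its whole sample, it runs at the speed of the slowest member. If it uses only the first answers, it trains on the data of the fast workers.

We show that this conflict can be removed for smooth convex losses, under in-order delays that do not depend on the requests. The contributions are as follows.

- **The joint complexity.** For every known delay schedule, we determine the minimax error up to universal constants, given both a deadline and a request budget. The result requires $K\ge C\sqrt P\log P$ and $N\ge CP\log P$ (Theorem 1).
- **A barrier for unknown delays.** For target errors at most $LR^2/(P\log P)$, a barrier built from sampled quorums is optimal in both resources up to logarithmic factors. Its deadline guarantee is probabilistic (Theorem 2).
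- **Constant delays.** One method needs time governed by the root mean square of the delays, together with the optimal number of requests. Only its start-up terms exceed the lower bounds, by a factor $\log P$ (Corollary 1).

Section 2 reviews related work. Section 3 presents the model and design, and Section 4 the algorithm. Section 5 contains the theorems and proofs. Section 6 evaluates their consequences, and Section 7 concludes.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Distributed Learning

Write $\Lambda=\sqrt{LR^2/\varepsilon}$ for a target error $\varepsilon$. Accelerated gradient descent needs $O(\Lambda)$ rounds of $P$ gradients [5]. Snapshot control variates [6] reduce this traffic. At high accuracy, Katyusha [7] and the doubly accelerated method of Murata and Suzuki [8] keep $O(\Lambda)$ rounds with batches of order $\sqrt P$. Woodworth and Srebro [9] proved that their total of $\sqrt P\Lambda$ gradients is optimal. These results settle our question when all delays are equal. Our epochs follow [8], and our two phases of step sizes follow [23].

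Querying at an extrapolated point is a known remedy for delay [10], [11]. The guarantees in [10] depend on the largest delay. Gradient sliding [12], [21] evaluates different parts of a problem at different frequencies, and we borrow its use of several proximal centres. The many-level smooth version in [13] loses a factor exponential in the number of levels.

### 2.2 Barrier Control Methods

SSP [3] and lock-free training [4] relax the timing of updates. PSP [1], [2] also relaxes how many workers are inspected, and its analysis involves the first two moments of the lag. A recent extension addresses correlated failures [15]. Averages of delays also appear in upper bounds such as [14], [20].

In PSP, workers outside the sample continue to send updates. Here every request counts as traffic, and unsampled workers are contacted only once per epoch.

### 2.3 Federated Learning

Tyurin and Richtárik [16] determined the optimal time for heterogeneous nonconvex problems when only the average loss is smooth. Later work covers time-varying speeds, convex acceleration and asynchronous updates [17], [18]. These methods for heterogeneous data hear from every worker in every round. Freya PAGE [19] combines sampling with unequal speeds, but lets every worker access all the data.

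Table 1 compares guarantees for constant delays $\tau_i$, with maximum $\tau_{\max}$ and root mean square $\tau_{\rm rms}$.

**TABLE 1. Orders of Cost With Exact Gradients at High Accuracy**

| Method | Time | Requests |
|---|---|---|
| Accelerated descent under BSP [5] | $\tau_{\max}\Lambda$ | $P\Lambda$ |
| Accelerated variance reduction, waiting for each batch [7], [8] | $\tau_{\max}\Lambda$ | $\sqrt P\Lambda$ |
| This paper | $\tau_{\rm rms}\Lambda$ | $\sqrt P\Lambda$ |
| Lower bounds (Section 5.4 and [9]) | $\tau_{\rm rms}\Lambda$ | $\sqrt P\Lambda$ |

## 3 MULTISCALE SAMPLED BARRIERS

### 3.1 Setting

Let $P\ge2$. Worker $i$ holds a convex function $f_i$ on $\mathbb R^d$ with $L$-Lipschitz gradient. We minimise $f=\frac1P\sum_i f_i$ over $X=\{x:\|x\|\le R\}$, and denote a minimiser by $x^*$. No similarity between the $f_i$ is assumed.

A *request* names a worker $i$ and a point $x\in X$. Its answer is an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$, generated with fresh independent randomness.

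A request sent to worker $i$ at time $s$ is answered at time $a_i(s)$. The *schedule* $(a_i)$ is fixed in advance. Each $a_i$ is finite and nondecreasing, and $\inf_s(a_i(s)-s)>0$. This covers slow links, changing speeds and correlated outages. It does not model congestion caused by the requests themselves. Server computation takes no time.

Let $\mathrm{Err}(T,N)$ be the least worst-case expected value of $f(\hat x)-f(x^*)$ over randomised methods that know the schedule, send at most $N$ requests, and output $\hat x\in X$ by time $T$. The worst case is over dimensions, losses and noise laws.

Before time $T_0=\max_i a_i(0)$, some worker has never answered. Its loss could be an arbitrarily steep linear function, so the worst-case error is infinite. We assume $T\ge T_0$.

### 3.2 Dimensions of Barrier Control

Traffic is measured by $N$. To measure time, consider ticks $T_0\le s_1\le\dots\le s_K\le T$. The lag of worker $i$ at tick $\kappa$ is
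$$r_i(\kappa)=\#\{l<\kappa:\ a_i(s_l)>s_\kappa\}.$$
The ticks form a *clock* if
$$\frac1P\sum_i r_i(\kappa)^2\le1\qquad\text{for every }\kappa. \tag{1}$$
Let $K(T)$ be the largest length of a clock. It is finite and at least one. BSP corresponds to requiring that every lag be zero.

Suppose that a request sent by time $s_\kappa$ is unanswered at time $s_{\kappa+r}$. Monotonicity of $a_i$ gives $r_i(\kappa+r)\ge r$. Hence clocks have the following property.

**(P)** A request sent by tick $\kappa$ would be unanswered at tick $\kappa+r$ for at most a fraction $1/r^2$ of the workers, and for none if $r>\sqrt P$.

### 3.3 Sampling Strategy

The server draws the sample for each update in advance. It asks the sampled workers for gradients at points deliberately placed *beyond* the model's predicted position. Lemma 1 shows that such a gradient can replace a fresh gradient from the same worker, at a cost determined by the prediction error. No sampled worker is dropped, so speed does not determine whose data are used.

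Older predictions cost more. We therefore use dyadic time scales, and limit how often each scale may serve a sampled worker. Proximal terms with a bounded total weight pay for the prediction errors.

## 4 IMPLEMENTATION

### 4.1 The Server

The parameters are an even number of epochs $k$, an epoch length $m=2^J$, an integer sample size $\beta\ge m$, and a number $\Gamma\ge1$.

Each epoch has updates $t=1,\dots,m$ and a predetermined family of *queries*. A query $B$ is a point that may be sent to many workers. It is formed after some update $s_B\ge0$, and stays open for at most $h_B$ further updates within the epoch. It also has a budget $b_B$.

The sample for update $t$ is a list of weighted draws of workers. Each draw has its own requests, and is *served* by its answer to one open query. Let $\omega_{t,B}$ be the total weight served by $B$ at update $t$.

At time $0$, the server asks each worker $\lceil m\beta/P\rceil$ times for its gradient at $0$. It sets $w=c$ to a minimiser over $X$ of the inner product with the mean answer. It then runs Algorithm 1 for $k$ epochs. It uses $\theta=1/2$ in the first $k/2$ epochs, and $\theta=4/(l+8)$ in epoch $k/2+l$.

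**Algorithm 1. One Epoch, With Inputs $w,c,\theta$**

1. Write $\tilde v=(1-\theta)w+\theta v$ and $A_t=m+t$. Set $x_0=w$. Place a *pool* of mass $45\Gamma$ at $c_0=c$.
2. Ask every worker for its gradient at $w$. Call the answers $g_i$ and their mean $\bar g$.
3. For $t=1,\dots,m$:
   - Form each query $B$ with $s_B=t-1$. Set $c_B=c_{t-1}$, transfer mass $30h_Bb_B$ from the pool to $B$ at this position, and define
   $$y_B=\frac{A_{s_B}x_{s_B}+2h_B\tilde c_B}{A_{s_B}+2h_B}.$$
   - Wait for the barrier. Let $G_t$ be the weighted sum over draws of $(\text{serving answer}-g_i+\bar g)$, where $i$ is the worker drawn.
   - Set $\lambda_{t,B}=6b_B+24h_B\omega_{t,B}$ and
   $$D_t(z)=15\Gamma\|z-c_{t-1}\|^2+\sum_{B\text{ open}}\lambda_{t,B}\|z-c_B\|^2.$$
   - Compute
   $$z_t=\arg\min_{z\in X}\Big\{\langle G_t,z\rangle+\frac{L\theta}{2m}D_t(z)\Big\},\qquad x_t=\frac{A_{t-1}x_{t-1}+\tilde z_t}{A_t}.$$
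   - Move mass $15\Gamma$ from the pool, and mass $\lambda_{t,B}$ from each open $B$, to $z_t$. Return this mass to the pool, along with the remaining mass of queries that now close. Merge the pool at its centre of mass $c_t$.
4. Return $w^+=x_m$ and $c^+=c_m$.

All query points lie in $X$. The barrier must guarantee three conditions.

- **(B1)** The draws have weights at most $1/\beta$ that sum to one. Sample $t$ is independent of the execution through update $t-1$. If $\pi_i$ is the total weight of worker $i$, then $\mathbb E\pi_i=1/P$, and for all fixed vectors $v_i$,
$$\mathbb E\Big\|\sum_i(\pi_i-\tfrac1P)v_i\Big\|^2\le\frac1{\beta P}\sum_i\|v_i\|^2.$$
- **(B2)** Timing and the choice of serving queries do not depend on gradient noise, and $\sum_t\omega_{t,B}\le b_B$.
- **(B3)** At every update, $\sum_{B\text{ open}}h_Bb_B\le\Gamma_0$, where $1\le\Gamma_0\le\Gamma$.

By (B2), query $B$ spends at most its mass $30h_Bb_B$. By (B3), the pool always has the required mass $15\Gamma$.

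### 4.2 Two Barriers

Both barriers use dyadic queries on a list of *slots*. For each level $j=0,\dots,J$, divide the slots into blocks $(2^jb,2^j(b+1)]$. The query of this block is sent at slot $2^j\max(b-1,0)$, after any update at that slot. It closes at the end of the block and has $h_B=2^{j+1}$. We write $B$ for both the block and its query.

Slot $0$ is the start of the epoch, and all requests sent then are awaited before the first update. These include all level-$J$ requests.

**Grouped barrier (known schedule).** Fix a clock and let $m\ge\sqrt P$. An epoch starting at tick $\kappa$ uses ticks $\kappa+m+1,\dots,\kappa+3m$ as its $2m$ slots. By (P), the initial requests are answered in time.

At each slot, assign worker $i$ the least level $j$ with $2^j>r_i$, capped at $J$. Its request at that level will have been answered by this slot. Let $q_{t,j}$ be the fraction of workers with level $j$ at slot $t$. For a level-$j$ block, set $b_B=\sum_{t\in B}q_{t,j}$.

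Perform updates at the $m$ slots with the smallest load $\sum_{B\text{ open}}h_Bb_B$. Form each query from the latest update at or before its sending slot, and omit queries that are open at no update. For an update at slot $t$, draw $\lceil\beta q_{t,j}\rceil$ workers independently and uniformly from group $j$. Give them equal weights totalling $q_{t,j}$, and send them only the level-$j$ query. This is a weighted version of the grouping heuristic in [1].

**Dynamic barrier (unknown schedule).** There are $m$ slots, each with an update. Each sample has $\beta$ independent uniform draws of weight $1/\beta$. The query of block $B$ goes to every draw for an update in $B$. A draw is served by the lowest level it has answered.

A level-$j$ query also goes to $\beta2^j$ separate, independent uniform *probes*. Only their response times are used. Put $\nu_j=\beta/2^j$. Update $t$ occurs as soon as every block $B\ni t$, at each level $j$, passes two tests.

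- **(a)** At most $\nu_j$ of its probes are unanswered.
- **(b)** Among the draws for updates $t'\le t$ in $B$, at most $4\nu_j$ have not answered $B$ at the time of their own update.

Test (a) is a sampled quorum that tolerates a fraction $4^{-j}$ of late workers at scale $2^j$. Test (b) enforces the budgets even when the probes are unrepresentative. Neither test inspects a future update's sample.

## 5 CONVERGENCE ANALYSIS

The analysis shows that the grouped barrier is optimal in both resources, and that the dynamic barrier is within logarithmic factors. Table 2 recalls the notation. Throughout, $C$ and $C'$ denote sufficiently large universal constants, and logarithms are natural.

**TABLE 2. Notation**

| Symbol | Meaning |
|---|---|
| $P,\ \beta$ | Number of workers; sample size |
| $K(T),\ N$ | Length of the longest clock; request budget |
| $k,\ m$ | Number of epochs; updates per epoch |
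| $h_B,\ b_B,\ c_B$ | Horizon, budget and proximal centre of query $B$ |

**Theorem 1 (joint complexity).** *For every schedule as in Section 3.1, every $T\ge T_0$ and every $N\ge P$,*
$$\mathrm{Err}(T,N)\ge\frac1C\Big(\frac{LR^2}{K(T)^2}+\frac{PLR^2}{N^2}+\frac{\sigma R}{\sqrt N}\Big).$$
*If also $K(T)\ge C\sqrt P\log P$ and $N\ge CP\log P$, then Algorithm 1 with the grouped barrier attains this bound up to a universal constant.*

**Theorem 2 (unknown schedule).** *Let $0<\varepsilon\le LR^2/(P\log P)$. Algorithm 1 with the dynamic barrier, tuned using only $P,L,R,\sigma,\varepsilon$, has expected error at most $\varepsilon$ on every schedule as in Section 3.1. Including probes, it sends at most*
$$C\Big(\sqrt{\frac{PLR^2\log P}{\varepsilon}}+\frac{\sigma^2R^2}{\varepsilon^2}\Big)\log P$$
*requests. For any $\delta\in(0,1)$, it finishes by time $T$ with probability at least $1-\delta$ whenever $K(T)\ge(C/\delta)\sqrt{LR^2\log P/\varepsilon}$.*

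In words, delays and limited traffic each impose a cost, and imposing both costs no more than their sum, up to a constant. For comparison with Theorem 2, any method with error $\varepsilon$ by time $T$ needs $K(T)=\Omega(\Lambda)$ and $N=\Omega(\sqrt P\Lambda+\sigma^2R^2/\varepsilon^2)$.

### 5.1 Error of the Server Algorithm

For a convex $L$-smooth function $F$, let $\ell(x;y)=F(y)+\langle\nabla F(y),x-y\rangle$. We use the standard inequalities [5]
$$\frac{\|\nabla F(x)-\nabla F(y)\|^2}{2L}\le F(x)-\ell(x;y)\le\frac L2\|x-y\|^2. \tag{2}$$

**Lemma 1 (looking ahead).** *If $y'=(1-\alpha)y+\alpha z+v$ with $0<\alpha\le1$, then*
$$\ell(z;y)\le\ell(z;y')-\frac{\|\nabla F(y')-\nabla F(y)\|^2}{4L}+\frac{L\|v\|^2}{\alpha}.$$

*Proof.* The function $\phi=\ell(\cdot;y')-\ell(\cdot;y)$ is affine with gradient $e=\nabla F(y')-\nabla F(y)$. By (2), $\phi(y')\ge\|e\|^2/(2L)$ and $\phi(y)\le0$. Hence
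$$\alpha\phi(z)=\phi(y')-(1-\alpha)\phi(y)-\langle e,v\rangle\ge\frac{\|e\|^2}{4L}-L\|v\|^2.$$
Divide by $\alpha\le1$. ∎

**Lemma 2 (one epoch).** *Assume (B1)–(B3). Put $\Delta(w)=f(w)-f(x^*)$, $\eta=\theta/2$, $H=45\Gamma L/m^2$ and $\rho=m\sigma^2/(L\Gamma\beta)$. Then*
$$\mathbb E\Delta(w^+)\le(1-\eta)\mathbb E\Delta(w)+H\eta^2\,\mathbb E\big(\|c-x^*\|^2-\|c^+-x^*\|^2\big)+\rho. \tag{3}$$

*Proof.* The functions $\hat f_i(x)=f_i(x)-\langle g_i-\bar g,x\rangle$ are convex and $L$-smooth, and their mean is $f$. Write $\ell_i$ and $\ell$ for the linearisations of $\hat f_i$ and $f$. Define
$$y_t=\frac{A_{t-1}x_{t-1}+\tilde c_{t-1}}{A_t},\qquad p_t=z_t-c_{t-1}.$$
The point $y_t$ is used only in the analysis, and is independent of sample $t$.

*Step 1: compare with fresh gradients.* Since $x_t-y_t=\theta p_t/A_t$, (2) gives
$$A_tf(x_t)-A_{t-1}f(x_{t-1})\le\ell(\tilde z_t;y_t)+\frac{L\theta^2}{2m}\|p_t\|^2. \tag{4}$$
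Put $\xi_t=\sum_i(\frac1P-\pi_i)(\nabla f_i(y_t)-g_i)$. Expand the affine functions around $\tilde c_{t-1}$, which is also independent of sample $t$. By (B1),
$$\mathbb E\,\ell(\tilde z_t;y_t)=\mathbb E\Big[\sum_i\pi_i\ell_i(\tilde z_t;y_t)+\theta\langle\xi_t,p_t\rangle\Big]. \tag{5}$$

*Step 2: substitute the available gradients.* Consider a draw of worker $i$ served by $B$. Write $s=s_B$, $h=h_B$ and $n=t-s\le h$. With $\alpha=(2h-n)/(A_s+2h)$, the definitions give $y_B=(1-\alpha)y_t+\alpha\tilde z_t+v$, where
$$v=-\frac{\theta}{A_s+2h}\Big[\sum_{l=s+1}^{t-1}(z_l-c_B)-p_t+(2h-n+1)(z_t-c_B)\Big].$$
As $(A_s+2h)(2h-n)\ge mh$, Cauchy–Schwarz yields
$$\frac{L\|v\|^2}{\alpha}\le\frac{3L\theta^2}{m}\Big[\sum_{l=s+1}^{t-1}\|z_l-c_B\|^2+\|p_t\|^2+4h\|z_t-c_B\|^2\Big]=:E_{t,B}.$$

Next, $\tilde z_t=(1-\theta)w+\theta x^*+\theta(z_t-x^*)$. By (2) and $\theta\le1/2$,
$$\ell_i(\tilde z_t;y_B)\le(1-\theta)\hat f_i(w)+\theta\hat f_i(x^*)+\theta\langle\nabla\hat f_i(y_B),z_t-x^*\rangle-\frac{\|\nabla f_i(y_B)-\nabla f_i(w)\|^2}{4L}.$$
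Combine this with Lemma 1, and merge the two negative squares:
$$\ell_i(\tilde z_t;y_t)\le(1-\theta)\hat f_i(w)+\theta\hat f_i(x^*)+\theta\langle\nabla\hat f_i(y_B),z_t-x^*\rangle-\frac{\|\nabla f_i(y_t)-\nabla f_i(w)\|^2}{8L}+E_{t,B}. \tag{6}$$
This holds for every serving query, however its choice depends on the sample.

*Step 3: control the noise.* Let $V_t=\frac1P\sum_i\|\nabla f_i(y_t)-\nabla f_i(w)\|^2$. Let $\zeta_t$ be $G_t$ minus the weighted sum of the exact gradients $\nabla\hat f_i(y_B)$.

The answers in $G_t$ have not been used before. Given the earlier execution and sample $t$, the vector $\zeta_t$ therefore has mean zero and second moment at most $\sigma^2/\beta$. In particular,
$$\mathbb E\langle\zeta_t,z_t-x^*\rangle=\mathbb E\langle\zeta_t,p_t\rangle.$$
By (B1), $\mathbb E\|\xi_t\|^2\le(2\mathbb EV_t+2\sigma^2)/\beta$. Thus $\mathbb E\|\xi_t-\zeta_t\|^2\le(2\mathbb EV_t+3\sigma^2)/\beta$. Young's inequality and $\Gamma\beta\ge m$ give
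$$\mathbb E\,\theta\langle\xi_t-\zeta_t,p_t\rangle\le\frac{m\,\mathbb E\|\xi_t-\zeta_t\|^2}{16L\Gamma}+\frac{4\Gamma L\theta^2}{m}\mathbb E\|p_t\|^2\le\frac{\mathbb EV_t}{8L}+\rho+\frac{4\Gamma L\theta^2}{m}\mathbb E\|p_t\|^2. \tag{7}$$

Average (6) over the draws, insert it into (4) and (5), apply (7), and sum over $t$. The terms $V_t$ cancel.

In units of $L\theta^2/m$, the coefficient of $\|p_t\|^2$ is $\frac12+3+4\Gamma\le15\Gamma/2$. By (B2), the coefficient of $\|z_t-c_B\|^2$ is at most $3b_B+12h_B\omega_{t,B}=\lambda_{t,B}/2$. Therefore
$$2m\,\mathbb E\Delta(w^+)\le m(2-\theta)\mathbb E\Delta(w)+m\rho+\mathbb E\sum_t\Big[\theta\langle G_t,z_t-x^*\rangle+\frac{L\theta^2}{2m}D_t(z_t)\Big]. \tag{8}$$

*Step 4: account for the mass.* Write $D_t(z)=\sum\lambda\|z-a\|^2$, summing over its weights $\lambda$ and centres $a$. By optimality of $z_t$, the bracket in (8) is at most
$$\frac{L\theta^2}{2m}\sum\lambda\big(\|a-x^*\|^2-\|z_t-x^*\|^2\big).$$
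Let $U$ be the sum of mass times squared distance to $x^*$, over all mass in the algorithm. The last sum is exactly the decrease of $U$ when mass moves to $z_t$. Merging the pool cannot increase $U$.

These sums therefore total at most $45\Gamma(\|c-x^*\|^2-\|c^+-x^*\|^2)$. Divide (8) by $2m$ to obtain (3). ∎

**Proposition 1.** *Assume (B1)–(B3), and let $k\ge\max(2,14\log m)$ be even. With $\Gamma=\Gamma_0+\sigma(km)^{3/2}/(LR\sqrt\beta)$, the final point satisfies*
$$\mathbb E\Delta(w)\le C\Big(\frac{\Gamma_0LR^2}{(km)^2}+\frac{\sigma R}{\sqrt{km\beta}}\Big). \tag{9}$$

*Proof.* The initial mean gradient has variance at most $\sigma^2/(m\beta)$. By (2), the initial point has expected error at most $LR^2/2+2\sigma R/\sqrt{m\beta}$.

In the first half, $\eta=1/4$, and (3) gives $\mathbb E\Delta(w^+)\le\frac34\mathbb E\Delta(w)+HR^2/4+\rho$. Since $(3/4)^{k/2}\le m^{-2}$, the expected error after this half is at most
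$$2HR^2+4\rho+2\sigma R/\sqrt{m\beta}.$$

In the second half, $\eta_l=2/(l+8)$ satisfies $(1-\eta_l)/\eta_l^2\le1/\eta_{l-1}^2$. By (3), the quantity $\mathbb E\Delta(w)/\eta_l^2+H\,\mathbb E\|c-x^*\|^2$ grows by at most $\rho/\eta_l^2$ in epoch $k/2+l$. The final expected error is therefore at most
$$C\Big(\frac{HR^2}{k^2}+k\rho+\frac{\sigma R}{k^2\sqrt{m\beta}}\Big).$$
Substituting $H$, $\rho$ and $\Gamma$ gives (9). ∎

### 5.2 The Upper Bound in Theorem 1

Grouped sampling is unbiased, and each draw has weight $q_{t,j}/\lceil\beta q_{t,j}\rceil\le1/\beta$. Group $j$ contributes variance at most $q_{t,j}/\beta$ times its mean value of $\|v_i\|^2$. This proves (B1), and (B2) holds by the choice of budgets.

The level of a worker with lag $r_i$ satisfies $4^j\le1+4r_i^2$. By (1), the loads of the $2m$ slots total at most
$$\sum_Bh_B^2b_B=\sum_t\sum_j4^{j+1}q_{t,j}\le20\cdot2m.$$
At least $m$ slots thus have load at most $40$. So (B3) holds with $\Gamma_0=40$.

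Take a longest clock, and let $m$ be the power of two in $[\sqrt P,2\sqrt P)$. The method finishes by tick $1+3km$. It sends at most
$$P+m\beta+k\big(P+m(\beta+J+1)\big)\le4km\beta \tag{10}$$
requests.

Let $k$ be the largest even integer at most $\min\{(K(T)-1)/(3m),\,N/(4m^2)\}$, and let $\beta=\lfloor N/(4km)\rfloor\ge m$. Both resource limits are met, and the hypotheses ensure $k\ge\max(2,14\log m)$. Moreover, $km=\Omega(\min\{K(T),N/\sqrt P\})$ and $km\beta=\Omega(N)$. Now (9) proves the upper bound. ∎

### 5.3 Proof of Theorem 2

*Error and traffic.* Take the same $m$. The first $t-1$ updates and their times do not depend on sample $t$, so (B1) holds.

A draw served at level $j\ge1$ has missed its query at level $j-1$. A level-$j$ block contains two blocks of level $j-1$. By test (b), it serves total weight at most $8\nu_{j-1}/\beta=16/2^j$. This bound also holds at level $0$.

Set $b_B=16/2^j$. At most two queries per level are open, so (B2) and (B3) hold with $\Gamma_0=64(J+1)$. Choose
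$$k=2\Big\lceil C'\sqrt{\frac{LR^2\log P}{P\varepsilon}}\Big\rceil,\qquad\beta=m+\Big\lceil\frac{C'\sigma^2R^2}{\varepsilon^2km}\Big\rceil.$$
The restriction on $\varepsilon$ gives $k\ge14\log m$. By (9), the expected error is at most $\varepsilon$. Each level uses $2m\beta$ requests per epoch, including probes. The total is $O(km\beta\log P)$, as claimed.

*Time.* Take a longest clock for $T$, and extend it indefinitely by $s_{\kappa+1}=\max_i a_i(s_\kappa)$. The added ticks have zero lags, so (P) still holds. The *index* of a time $s$ is the least $\kappa$ with $s_\kappa\ge s$.

Level $0$ always passes both tests. So do queries sent at slot $0$, after the initial wait. Consider any other block $B$, with level $j$ and sending time $s$. Let $u_B$ be the first time at which at most a fraction $2\cdot4^{-j}$ of all workers have $a_i(s)>u_B$. Define $v_B$ in the same way, with fraction $4^{-j}/4$. Call $B$ *good* if:

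1. at most $\nu_j$ of its probes answer after $v_B$;
2. more than $\nu_j$ of its probes answer at or after $u_B$;
3. at most $4\nu_j$ of its draws answer after $u_B$.

The time $s$ is independent of these probes and draws. Given $s$, the three counts are binomial. Their means are at most $\nu_j/4$, at least $2\nu_j$, and at most $2\nu_j$, respectively. By Chernoff bounds, $B$ is bad with probability at most $3e^{-\nu_j/4}$.

There are $m/2^j\le\nu_j$ blocks at level $j$. The number $Z$ of bad blocks in an epoch therefore satisfies
$$\mathbb EZ\le3\sum_{n=1,2,4,\dots}ne^{-n/4}<15.$$

For a good block, property 2 prevents its updates from occurring before $u_B$. Property 3 then makes test (b) hold whenever test (a) does. By property 1, both tests hold from time $v_B$ onwards. By (P), this is at most $2^{j+1}$ ticks after the index of its sending time. A bad block passes after at most $m+1$ ticks, when everyone has answered.

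Let $\kappa_0$ be the index at the start of the epoch, and $\kappa_t$ the index of update $t$. Let $Z_t$ count the bad blocks whose first update is at most $t$. We claim that
$$\kappa_t\le\kappa_0+(m+1)(1+Z_t)+2t.$$
This follows by induction. The initial wait costs at most $m+1$ ticks. For a good block $B\ni t$, we have $2^{j+1}\le2(t-s_B)$. For a bad block $B\ni t$, we have $Z_t\ge Z_{s_B}+1$. In each case, the block passes by the claimed index.

An epoch thus advances the index by at most $18(m+1)$ in expectation. The expected final index is at most $37km$. By Markov's inequality, it exceeds $K(T)$ with probability at most $37km/K(T)\le\delta$. ∎

### 5.4 How Effective Can Sampling Be?

We prove the three terms of the lower bound in Theorem 1 separately. Their maximum is at least a third of their sum.

**Traffic.** Woodworth and Srebro [9] proved the following, for $P\ge2$ and $\varepsilon\le LR^2/C$. A randomised method that reaches expected error $\varepsilon$ on all averages of $P$ convex $L$-smooth functions over $X$, in all dimensions, needs $\Omega(P+\sqrt{PLR^2/\varepsilon})$ component queries. Delays cannot help such a method. For $N\ge P$, this gives $\mathrm{Err}(T,N)\ge PLR^2/(CN^2)$.

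**Noise.** In one dimension, let all losses equal $gx$, or let all equal $-gx$, where $g=\sigma/(2\sqrt N)$. Add Gaussian gradient noise of variance $\sigma^2$. The two transcripts have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. The average error over the two cases is at least $gR/2=\sigma R/(4\sqrt N)$.

**Time.** For each worker $i$, cut time at $T_0,\ a_i(T_0),\ a_i(a_i(T_0)),\dots$. Call the resulting left-closed, right-open intervals that meet $[T_0,T]$ its *periods*. A request sent during a period is answered no earlier than the end of that period, and no later than the end of the next interval. Define
$$\mathcal E=\inf_\varphi\frac1P\sum_I\varphi(I)^3\le1.$$
Here $I$ ranges over the periods of all workers, with multiplicity, and $\varphi$ over probability measures on $[T_0,T]$. The time term follows from the next two lemmas.

**Lemma 3.** $\mathcal E\ge1/(64K(T)^2)$.

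*Proof.* Write $K=K(T)$. Given $\varphi$, place $2K$ ticks at its quantiles of orders $(l-\frac12)/(2K)$. An interval containing $n\ge1$ ticks has measure at least $(n-1)/(2K)$.

Let $I^-$ be the period preceding a period $I$ of worker $i$, or the empty set if there is none. At a tick in $I$, the lag of $i$ counts only earlier ticks in $I^-\cup I$. If this union contains $n\ge1$ ticks, then
$$\sum_{\kappa:\,s_\kappa\in I}r_i(\kappa)^2\le(n-1)^3\le32K^3\big(\varphi(I^-)^3+\varphi(I)^3\big).$$
So at most $64K^3\cdot\frac1P\sum_I\varphi(I)^3$ ticks violate (1).

Deleting these ticks cannot increase any remaining lag, and so leaves a clock. That clock has at most $K$ ticks. Hence at least $K$ ticks were deleted, which proves the claim. ∎

**Lemma 4.** *For every finite $N$, even with exact gradients, $\mathrm{Err}(T,N)\ge LR^2\mathcal E/192$.*

The construction builds on chain quadratics [5], their division among workers [22], and the flattening and random rotation of [9]. We fit the chain to the schedule by duality.

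*Proof.* Let $T_0=t_1<\dots<t_n$ be the distinct left endpoints of the periods. Give a period $I=[t_a,t_b)$ the index set $[I]=\{a,\dots,b\}$. If the period ends after $T$, use $b=n+1$.

*Step 1: choose weights.* For real variables $\psi_1,\dots,\psi_n$ and $(\psi_I)$, with $\psi_{n+1}=0$, put
$$\Phi_l=\frac1P\sum_{I:\,l\in[I]}(\psi_l-\psi_I)^2+\mathbf 1_{l=1}(\psi_1-1)^2,\qquad 1\le l\le n+1.$$
We claim that $M=\max_l\Phi_l\ge\mathcal E/48$. This is immediate if $\psi_1\le1/2$.

Otherwise, for $u\in(0,\frac12)$, let $l(u)$ be the first $l$ with $\psi_{l+1}\le u$. Then $u$ lies between $\psi_{l(u)}$ and $\psi_{l(u)+1}$. Every period containing $t_{l(u)}$ has both of these indices. Convexity therefore gives
$$\frac1P\sum_{I\ni t_{l(u)}}(u-\psi_I)^2\le M.$$
Let $\varphi$ be the law of $t_{l(u)}$ for uniform $u$. The set $\{u:t_{l(u)}\in I\}$ has length $\varphi(I)/2$. The integral of $(u-\psi_I)^2$ over a set of length $a$ is at least $a^3/12$. Averaging over $u$ proves the claim.

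Each $\Phi_l$ is convex. By the minimax theorem, there is a probability vector $\gamma$ such that
$$\sum_l\gamma_l\Phi_l\ge\mathcal E/48\qquad\text{for all choices of the variables}. \tag{11}$$

*Step 2: construct the losses.* Take uniformly random orthonormal vectors $u_1,\dots,u_{n+1}\in\mathbb R^d$, and write $y_l=\langle u_l,x\rangle$. Let $d_I(x)$ be the distance from $(y_l)_{l\in[I]}$ to the span of $(\sqrt{\gamma_l})_{l\in[I]}$. Choose a worker $i^*$ with $a_{i^*}(0)=T_0$. For $\delta>0$, define
$$f_i(x)=\frac L4\Big[(|y_1|-\delta)_+^2+\sum_{I\text{ of }i}(d_I(x)-\delta)_+^2\Big]-\mathbf 1_{i=i^*}\frac{PLR\sqrt{\gamma_1}}2\,y_1.$$
Each bracketed term is a squared distance to a convex set, so it is convex and $2$-smooth. Each coordinate occurs in at most two such terms. Thus $f_i$ is convex and $L$-smooth.

As $\delta\to0$, the mean loss converges uniformly on $X$, independently of $d$, to a constant plus $LQ/4$, where
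$$Q(x)=(y_1-R\sqrt{\gamma_1})^2+\frac1P\sum_Id_I(x)^2.$$
The point $\sum_lR\sqrt{\gamma_l}\,u_l\in X$ has $Q=0$.

If $y_{n+1}=0$, apply (11) with $\psi_l=y_l/(R\sqrt{\gamma_l})$ wherever $\gamma_l>0$, and $\psi_l=0$ elsewhere. Minimising over the $\psi_I$ gives $Q(x)\ge R^2\mathcal E/48$. Hence every $x\in X$ with $|y_{n+1}|\le\delta$ has error at least $LR^2\mathcal E/192-o_\delta(1)$.

*Step 3: hide the last coordinate.* Let stage $0$ be the time before $t_1$, and let stage $l$ be $[t_l,t_{l+1})$, with stage $n$ ending at $T$ inclusive.

Consider a modified oracle. For a request sent in stage $l\ge1$, it omits the terms of periods starting after $t_l$. For a request sent in stage $0$, it omits all bracketed terms. Worker $i^*$ cannot answer before $t_1$, and no request sent in a period is answered before that period ends. By induction, all points chosen in stage $l$ depend only on the method's randomness and $u_1,\dots,u_l$.

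Given these, each later $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Its expected squared inner product with a chosen point is at most $R^2/(d-n)$. There are at most $N+1$ chosen points, including the output. So with probability tending to one as $d\to\infty$, all these inner products have absolute value below $\delta/\sqrt{n+1}$.

On this event, every omitted term vanishes near the point requested. The modified run and the true run then coincide, and the output has $|y_{n+1}|\le\delta$. Averaging over the rotation gives a fixed hard instance. Let $d\to\infty$, and then $\delta\to0$. ∎

This completes the proof of Theorem 1.

## 6 EVALUATION

Our evaluation is analytical. We report no experiments, and the constants have not been optimised.

### 6.1 System Progress

**Corollary 1.** *Let $a_i(s)=s+\tau_i$ and $\varepsilon\le LR^2/C$. One method reaches expected error $\varepsilon$ with*
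$$T=O\big(\tau_{\max}\log P+\tau_{\rm rms}\Lambda\big),\qquad N=O\big(P\log P+\sqrt P\Lambda+\sigma^2R^2/\varepsilon^2\big).$$
*Every method needs these orders of time and requests with the factors $\log P$ removed. The $\tau_i$ need not be known in advance.*

*Proof.* The initial round reveals the delays. In each epoch, wait $\tau_{\max}$ and then use $2m$ slots spaced $\tau_{\rm rms}$ apart. Run the grouped barrier with lag bounds $r_i=\lceil\tau_i/\tau_{\rm rms}\rceil-1$. These satisfy (1), so $\Gamma_0=40$ for any $m$.

Take $k=2\lceil C'(\log P+\Lambda/\sqrt P)\rceil$. Let $m$ be the least power of two with $km\ge C'\Lambda$, so that $m\le\sqrt P$. Choose $\beta$ as in Section 5.3. Proposition 1 gives error at most $\varepsilon$.

The time is at most $(k+1)\tau_{\max}+2km\tau_{\rm rms}$. This has the stated order because $\tau_{\max}\le\sqrt P\tau_{\rm rms}$. The left side of (10) gives the request bound.

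For the lower bound, $T\ge\tau_{\max}$ is necessary. Worker $i$ then has at most $T/\tau_i$ periods, so Hölder's inequality gives $\mathcal E\ge\tau_{\rm rms}^2/T^2$. Apply Lemma 4 and the traffic and noise bounds of Section 5.4. ∎

When $\sigma=0$, this corollary also holds if a worker computes only one gradient at a time. Draws with the same worker and query can share an answer. Each worker then receives at most three requests at the start of an epoch, and its later requests are at least $\tau_i$ apart. It suffices to triple the initial wait.

**Results.** For constant delays, the leading terms in time and traffic are attained by the same method.

### 6.2 Robustness to Stragglers

Take exact gradients and $\Lambda\ge\sqrt P\log P$. Suppose that $\sqrt P$ workers have delay $P^{1/4}$ and the rest have delay $1$. Then $\tau_{\rm rms}\le\sqrt2$.

A uniform batch of $\sqrt P$ workers contains a straggler with probability at least $1-1/e$. A method that waits for each of $\Theta(\Lambda)$ such batches takes expected time $\Omega(P^{1/4}\Lambda)$. Corollary 1 gives time $O(\Lambda)$ with the same order of traffic.

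If instead one worker has delay $\sqrt P$, Corollary 1 improves on accelerated BSP by a factor of order $\sqrt P$ in both time and traffic.

**Results.** The gains over these barriers can be polynomial in the system size.

### 6.3 Sampling Settings

Let $\sigma=0$ and $K=K(T)\ge C\sqrt P\log P$. Suppose that a method averages $\beta$ requests per tick, with $\beta K\ge CP\log P$. For a known schedule, Theorem 1 gives the optimal error
$$\Theta\Big(\frac{LR^2}{K^2}\Big(1+\frac P{\beta^2}\Big)\Big).$$

**Results.** In this regime, the critical sample size is of order $\sqrt P$ for every schedule. Smaller samples multiply the worst-case error by order $P/\beta^2$, while larger samples improve it by at most a constant factor.

## 7 CONCLUSION

We determined the joint time and traffic complexity of high-accuracy smooth convex federated learning, for every known schedule of in-order, request-independent delays. With exact gradients, about $\sqrt P$ requests per round do as well as unlimited traffic. When the schedule is unknown, sampled quorums at dyadic scales come within logarithmic factors.

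We do not know whether those logarithms are necessary. Low accuracy under time-varying delays, delays that react to the server's requests, and nonconvex losses also remain outside our results.

## REFERENCES

[1] J. Zhao, R. Han, Y. Yang, B. Catterall, C. H. Liu, L. Y. Chen, R. Mortier, J. Crowcroft, and L. Wang, "Federated learning with heterogeneity-aware probabilistic synchronous parallel on edge," *IEEE Trans. Services Comput.*, vol. 15, no. 2, pp. 614–626, 2022.

[2] L. Wang, B. Catterall, and R. Mortier, "Probabilistic synchronous parallel," 2017, *arXiv:1709.07772*.

[3] Q. Ho et al., "More effective distributed ML via a stale synchronous parallel parameter server," in *Proc. NeurIPS*, 2013.

[4] B. Recht, C. Ré, S. Wright, and F. Niu, "Hogwild: A lock-free approach to parallelizing stochastic gradient descent," in *Proc. NeurIPS*, 2011.

[5] Y. Nesterov, *Lectures on Convex Optimization*. Springer, 2018.

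[6] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NeurIPS*, 2013.

[7] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *J. Mach. Learn. Res.*, vol. 18, 2018.

[8] T. Murata and T. Suzuki, "Doubly accelerated stochastic variance reduced dual averaging method for regularized empirical risk minimization," in *Proc. NeurIPS*, 2017.

[9] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[10] C. Fang, Y. Huang, and Z. Lin, "Accelerating asynchronous algorithms for convex optimization by momentum compensation," 2018, *arXiv:1802.09747*.

[11] I. Hakimi, S. Barkai, M. Gabel, and A. Schuster, "Taming momentum in a distributed asynchronous environment," 2019, *arXiv:1907.11612*.

[12] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," 2016, *arXiv:1609.04905*.

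[13] D. Kovalev and E. Borodich, "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms," 2024, *arXiv:2411.14601*.

[14] A. Agarwal and J. C. Duchi, "Distributed delayed stochastic optimization," 2011, *arXiv:1104.5525*.

[15] S. Behfar and R. Mortier, "Robust synchronisation for federated learning in the face of correlated device failure," 2026, *arXiv:2604.16090*.

[16] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," 2023, *arXiv:2305.12387*.

[17] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," 2024, *arXiv:2408.04929*.

[18] A. Maranjyan and P. Richtárik, "Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity," 2025, *arXiv:2509.22860*.

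[19] A. Tyurin, K. Gruntkowska, and P. Richtárik, "Freya PAGE: First optimal time complexity for large-scale nonconvex finite-sum optimization with heterogeneous asynchronous computations," 2024, *arXiv:2405.15545*.

[20] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *Proc. NeurIPS*, 2021.

[21] J. Zhang and P. Jaillet, "Multi-timescale gradient sliding for distributed optimization," preprint, 2025.

[22] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[23] G. Lan, Z. Li, and Y. Zhou, "A unified variance-reduced accelerated gradient method for convex optimization," in *Proc. NeurIPS*, 2019.
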